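# Finite order conditions and sharp error bounds for iterative methods with memory

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Schröder's criterion decides the order of a one-point iteration from finitely many derivatives. We prove its counterpart for stationary iterations that store $d$ numbers and whose error map has a Taylor expansion $F$ at the solution. Let $m_n$ be the order of vanishing of the $n$th iterate of $F$, and let $\rho=\lim m_n^{1/n}$. Over any field, either the $d$th iterate is zero or $\rho^{n-d+1}\le m_n\le\rho^n$ for all $n$. For $p>1$, the condition $\rho\ge p$ is equivalent to an explicit finite system of polynomial equations in the Taylor coefficients of degree below $p^d$. For a real or complex error map with remainder $O(\|z\|^r)$, $r\ge p^d$, these equations are necessary and sufficient for an error estimate of order $p$ in terms of the starting error. The exponents $n-d+1$ and $p^d$ are best possible. When the linear part of $F$ is nilpotent, we also determine exactly how accurately each step must be computed to guarantee R-order $p$.

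*Mathematics Subject Classification:* 65H05, 65H10, 41A25, 32H50.

*Key words and phrases:* Secant-type methods; Methods with memory; Order conditions; Inexact iteration; Valuations.

## 1 Introduction

Iterative methods for nonlinear equations are compared mainly by their order of convergence. For a smooth one-point iteration $x_{n+1}=\varphi(x_n)$ with fixed point $\alpha$, the order is given by Schröder's criterion [10, 13]: it is at least the integer $p\ge2$ exactly when $\varphi'(\alpha)=\dots=\varphi^{(p-1)}(\alpha)=0$. Methods with memory are usually treated one at a time. The classical example is the secant method
$$x_{n+1}=x_n-\frac{x_n-x_{n-1}}{f(x_n)-f(x_{n-1})}\,f(x_n).\tag{1}$$
Thukral [12] adds corr&#8203;ection terms to secant-type methods in order to pass from the first to the second of the error equations
$$e_{n+1}=Ce_{n-1}e_n^2+\cdots,\qquad e_{n+1}=C'e_{n-1}^2e_n^2+\cdots,\tag{2}$$
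where $e_n=x_n-\alpha$. The orders $1+\sqrt2$ and $1+\sqrt3$ are then obtained by matching exponents.

This procedure does not say how many terms of the error equation must be examined, or how smooth the iteration must be. When several stored quantities are updated together, leading terms can cancel, and matching exponents can give the wrong order. It is not even evident that finitely many Taylor coefficients suffice, because a new cancellation might appear after any number of steps.

We answer these questions for iterations whose error map has a Taylor expansion. If the method stores $d$ numbers and $m_n$ is the order of vanishing of the $n$th iterate of the expansion, then
$$\rho^{\,n-d+1}\le m_n\le\rho^{\,n},\qquad \rho=\lim m_n^{1/n},\tag{3}$$
unless the $d$th iterate is zero. Thus $m_n$ never lags more than $d-1$ steps behind its asymptotic rate, whatever cancellations occur. From the proof of (3) we derive finite order conditions, the sharp smoothness requirement, and the exact tolerance for inexact steps.

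The closest earlier result is due to Favre and Jonsson [5]. They treat holomorphic maps with $d=2$ and obtain the lower bound in (3) with an unspecified constant depending on the map. As far as we know, the universal bound (3) is new even for $d=2$.

Section 2 contains the definitions, and Section 3 the main theorems and their proofs. Section 4 compares them with the established criteria, and Section 5 gives examples.

## 2 Preliminaries

For a map or a tuple of series, the exponent in $F^n$ denotes iteration. Unless stated otherwise, $\|\cdot\|$ is the maximum norm.

**Definition 1:** Let a stationary method store $d$ numbers in $K=\mathbb R$ or $\mathbb C$, and let $z\in K^d$ be the vector of their differences from their limiting values. One step is then a map $z\mapsto\Phi(z)$, the *error map*. For (1), $z=(e_{n-1},e_n)$. We say that $\Phi$ has an *expansion with exponent* $r>1$ if
$$\Phi(z)=F(z)+O(\|z\|^r)\qquad(z\to0)\tag{4}$$
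for a polynomial map $F$ with $F(0)=0$. For real maps, (4) holds if $\Phi(0)=0$ and the $k$th derivatives of $\Phi$ are Hölder continuous with exponent $r-k\in(0,1]$.

**Definition 2:** The map $\Phi$ has *uniform order at least* $p$ if there is $\delta>0$ such that, for every $n$, $\Phi^n(z)=O(\|z\|^{\delta p^n})$ as $z\to0$. A sequence $z_n\to0$ has *R-order at least* $p$ if $\liminf(-\ln\|z_n\|)^{1/n}\ge p$; compare [8].

In the next three definitions $K$ is any field and $R=K[[X_1,\dots,X_d]]$. We write $\operatorname{ord}\psi$ for the least degree of a term of $\psi$, with $\operatorname{ord}0=\infty$. For a tuple we take the minimum over its components. Let $F\in R^d$ with $F(0)=0$.

**Definition 3:** Put $m_n=\operatorname{ord}F^n$. Since $m_{n+k}\ge m_nm_k$, the *formal order*
$$\rho=\rho(F)=\lim m_n^{1/n}=\sup_{n\ge1} m_n^{1/n}\in[1,\infty]$$
exists. If $\rho>1$, the linear part of $F$ is nilpotent.

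**Definition 4:** Let $H_0,H_1,\dots$ be $d$-tuples of independent variables, representing errors committed at successive steps. Put
$$Z_0=H_0,\qquad Z_{n+1}=F(Z_n)+H_{n+1}.$$
For real $p\ge1$, a monomial $H_0^{\beta_0}\cdots H_n^{\beta_n}$ at stage $n$ has *weight* $\sum_j|\beta_j|p^{j-n}$. Let $a_F(p)\in[0,1]$ be the infimum, over all $n$, of the weights of the monomials occurring in the components of $Z_n$.

Neither $m_n$ nor $a_F(p)$ changes under a linear change of coordinates.

**Definition 5:** A *valuation* is a map $w:R\to[0,\infty]$, infinite exactly at $0$, such that
$$w(\psi\chi)=w(\psi)+w(\chi),\qquad w(\psi+\chi)\ge\min\{w(\psi),w(\chi)\}.$$
Units have value $0$. With $w(X)=\min_iw(X_i)$, every nonzero $\psi$ satisfies
$$w(\psi)\ge w(X)\operatorname{ord}\psi.\tag{5}$$

## 3 Development of the order conditions and convergence analysis

Write Taylor's formula as $\psi(X+H)=\sum_\beta\psi_\beta(X)H^\beta$. For fixed $F$ and $p\ge1$, define
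$$(Sw)(\psi)=\min_\beta\{p^{-1}w(\psi_\beta\circ F)+|\beta|\}.\tag{6}$$

**Lemma 1:** *The operator $S$ maps valuations to valuations and preserves inequalities between them. It satisfies $S(\lambda w)\ge\lambda Sw$ for $0<\lambda\le1$, and*
$$\min\{p^{-1}w(\psi\circ F),1\}\le(Sw)(\psi)\le\min\{p^{-1}w(\psi\circ F),\operatorname{ord}\psi\}.\tag{7}$$
*If a monotone sequence of valuations $w_n\le\operatorname{ord}$ has limit $w$, then $w$ is a valuation and $Sw=\lim Sw_n$.*

**Proof:** On $R[[H]]$ consider the function
$$\sum b_\beta H^\beta\mapsto\min_\beta\{p^{-1}w(b_\beta)+|\beta|\}.$$
It is additive on products. Indeed, choose the lexicographically first minimizing index in each factor. In the coefficient of the product at the sum of these two indices, the corresponding term has strictly smaller value than every other term. Composing this function with the homomorphism $\psi\mapsto\psi(F+H)$ gives $Sw$.

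Some $\psi_\beta$ with $|\beta|=\operatorname{ord}\psi$ is a unit, so $Sw\le\operatorname{ord}$. Hence only the finitely many indices with $|\beta|\le\operatorname{ord}\psi$ matter in (6). The remaining assertions follow directly. ∎

Put $v_n=S^n(\operatorname{ord})$. By induction, $v_n(\psi)$ is the least weight of a monomial of $\psi(Z_n)$. Since $v_1\le v_0$, the sequence $v_n$ decreases. Its limit $v$ is a valuation with
$$Sv=v,\qquad v\le\operatorname{ord},\qquad v(X)=a_F(p).\tag{8}$$
Every fixed point $w$ of $S$ satisfies
$$w(\psi_\beta\circ F)+p|\beta|\ge p\,w(\psi)\quad\text{for all }\beta,\text{ including }\beta=0.\tag{9}$$

The next lemma is the central step. It says that a cancellation which does not occur within $d$ steps never occurs.

**Lemma 2:** *Suppose $Sw=w$ and $0<w(X)<p^{1-d}$. If $w(X_i)=w(X)$, then $w(X_i\circ F^n)=p^nw(X)$ for every $n\ge0$.*

**Proof:** By (7), $w(\psi\circ F)=p\,w(\psi)$ whenever $w(\psi)<1$. Since $p^{d-1}w(X)<1$, the assertion holds for $n\le d$.

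Consider the graded $K$-algebra
$$G=\bigoplus_{t\ge0}G_t,\qquad G_t=\{w\ge t\}/\{w>t\}.$$
It is an integral domain because $w$ is additive on products. By (5),
$$\dim_K\bigoplus_{t\le T}G_t=\dim_K R/\{w>T\}=O(T^d).$$
Given $d+1$ elements of $G$, their $(N+1)^{d+1}$ power products with exponents at most $N$ lie in such a space with $T=O(N)$. For large $N$ these products are linearly dependent. Thus $G$ has transcendence degree at most $d$ over $K$.

The Krull dimension of a $K$-algebra, finitely generated or not, is at most its transcendence degree [7, Chapter 5]. So a chain of prime ideals of $G$ has at most $d$ strict inclusions.

By (9), substitution of $F$ induces a ring homomorphism $\sigma:G\to G$ sending $G_t$ into $G_{pt}$. The ideals
$$0=\ker\sigma^0\subseteq\ker\sigma\subseteq\ker\sigma^2\subseteq\cdots$$
are prime, and $\ker\sigma^{n+1}=\sigma^{-1}(\ker\sigma^n)$. Once two consecutive ones agree, so do all later ones. Therefore $\ker\sigma^n=\ker\sigma^d$ for $n\ge d$.

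Let $g$ be the class of $X_i$ in $G_{w(X)}$. The assertion for $n$ is equivalent to $\sigma^ng\ne0$. It holds for $n=d$, and hence for all $n$. ∎

**Theorem 1:** *Let $K$ be any field, $F\in R^d$ with $F(0)=0$, and $1\le p<\infty$. Then*
$$a_F(p)\ge p^{1-d}\ \text{ if }p\le\rho,\qquad a_F(p)=0\ \text{ if }p>\rho.$$
*Either $F^d=0$, or $\rho$ is finite and (3) holds for all $n\ge0$.*

**Proof:** By (8) and (9),
$$m_n\ge\min_iv(X_i\circ F^n)\ge p^na_F(p).\tag{10}$$
Hence $a_F(p)=0$ when $p>\rho$.

Let $p<\rho$, and choose $k\ge1$ with $m_k\ge p^k$. Iterating the first inequality in (7) gives
$$v_{n+k}(\psi)\ge\min\{p^{-k}v_n(\psi\circ F^k),\,p^{1-k}\}.$$
Taking $\psi=X_i$ and using (5), we get $v_{n+k}(X)\ge\min\{v_n(X),p^{1-k}\}$. As $v_0(X)=1$, it follows that $v(X)\ge p^{1-k}>0$.

Suppose that $v(X)<p^{1-d}$. Then Lemma 2 and (5) give, for a suitable $i$ and all $n$,
$$p^nv(X)=v(X_i\circ F^n)\ge v(X)\,m_n.$$
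This implies $\rho\le p$, a contradiction. Thus $a_F(p)\ge p^{1-d}$ for $p<\rho$.

The weight of each monomial is continuous in $p$, so the same bound holds at $p=\rho$ when $1<\rho<\infty$. At $p=1$ it is trivial.

Now (10) gives $m_n\ge p^{n-d+1}$ for every finite $p\le\rho$. If $\rho=\infty$, then $m_d\ge p$ for all $p$, so $F^d=0$. Otherwise take $p=\rho$. The upper bound in (3) follows from Definition 3. ∎

We shall also need fixed points of $S$ to which Lemma 2 applies.

**Lemma 3:** *Let $\rho<\infty$, take $p=\rho$, and let $0<a<\rho^{1-d}$. There are a valuation $u=Su$ and an index $i$ such that $u(X)=a$ and $u(X_i\circ F^n)=a\rho^n$ for all $n$. The valuation $u$ is obtained from $\operatorname{ord}$ by applying $S$, multiplying by positive constants and taking limits.*

**Proof:** For $0<\varepsilon\le1$ we have $S(\varepsilon v)\ge\varepsilon v$. So $S^n(\varepsilon v)$ increases to a fixed point $u_\varepsilon$ of $S$. By (7) and (8),
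$$(S^n(\varepsilon v))(X)\le\varepsilon\rho^{-n}m_n\le\varepsilon.$$
Thus $u_\varepsilon(X)\le\varepsilon$, whereas $u_1(X)=v(X)\ge\rho^{1-d}$.

Lemma 1 gives $\lambda u_\varepsilon\le u_{\lambda\varepsilon}\le u_\varepsilon$ for $0<\lambda\le1$. Hence $u_\varepsilon(X)$ is continuous in $\varepsilon$ and takes the value $a$. Apply Lemma 2. ∎

We can now state the order conditions. Given $d$ and $p>1$, let $q$ be the largest real number below $p$ that is a root of a nonzero integer polynomial of degree at most $d$ with coefficients of modulus at most $(d+1)^dp^{d^2}$. There are finitely many such polynomials, and $q\ge1$. Let $N=N(d,p)$ be the least positive integer with $p^{N-d+1}>q^N$.

Denote by $F_<$ the sum of the terms of $F$ of degree below $p^d$. The *order conditions for $p$* are:
$$\text{all coefficients of }(F_<)^N\text{ of degree below }p^{N-d+1}\text{ vanish.}\tag{11}$$
These are finitely many polynomial equations over $\mathbb Z$ in the coefficients of $F_<$. They depend only on $d$ and $p$.

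**Theorem 2:** *Let $K$ be any field, and let $F,\tilde F\in R^d$ vanish at $0$.*

*(i) If $\operatorname{ord}(\tilde F-F)\ge r\ge1$, then $\min\{\rho(F),r^{1/d}\}=\min\{\rho(\tilde F),r^{1/d}\}$. In particular, a finite formal order $\rho$ is determined by the terms of degree at most $\rho^d$.*

*(ii) For $p>1$, we have $\rho(F)\ge p$ if and only if (11) holds.*

**Proof:** (i) Put $p=\min\{\rho(F),r^{1/d}\}$ and $E=\tilde F-F$, and form $v$ from $F$ and $p$. By (5) and Theorem 1, $v(E_i)\ge rp^{1-d}\ge p$. In the expansion
$$\psi\circ\tilde F=\sum_\beta(\psi_\beta\circ F)E^\beta,$$
every term has value at least $p\,v(\psi)$ by (9). The tails have arbitrarily large value by (5). So $v(\psi\circ\tilde F)\ge p\,v(\psi)$, and $\rho(\tilde F)\ge p$ follows as in (10). Exchanging $F$ and $\tilde F$ proves (i).

(ii) We first restrict the possible finite values of $\rho$. Take $u$ and $i$ from Lemma 3, and put
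$$y_j=X_i\circ F^j,\qquad L=\lfloor(d+1)^d\rho^{d^2}\rfloor.$$
The $(L+1)^{d+1}$ products $y_0^{k_0}\cdots y_d^{k_d}$ with $0\le k_j\le L$ have values $a\sum k_j\rho^j\le aT$, where $T=L(d+1)\rho^d$.

If these values were distinct, every nontrivial linear combination of the products would have value at most $aT$. By (5), it would have order at most $T$. But the polynomials of degree at most $T$ form a space of dimension at most
$$(T+1)^d\le(L+1)^d(d+1)^d\rho^{d^2}<(L+1)^{d+1}.$$
So two values coincide, and $\rho$ is a root of a nonzero integer polynomial of degree at most $d$ with coefficients of modulus at most $L$. Consequently, $\rho<p$ implies $\rho\le q$.

By (i) with $r=p^d$, we may replace $F$ by $F_<$. If $\rho\ge p$, Theorem 1 gives (11). Conversely, (11) gives $\rho\ge m_N^{1/N}>q$, and therefore $\rho\ge p$. ∎

**Remark 1:** For a polynomial $F$ over a field with exact arithmetic, $\rho$ can be computed exactly. If $F^d\ne0$, then $\rho\le m_d$, which leaves finitely many candidates by the proof above. The enclosures
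$$m_n^{1/n}\le\rho\le m_n^{1/(n-d+1)}\qquad(n\ge d)\tag{12}$$
eventually isolate one of them.

From now on $K=\mathbb R$ or $\mathbb C$, and $F$ is a polynomial map. Let $|\psi|_1$ be the sum of the moduli of the coefficients of a polynomial $\psi$. This norm is submultiplicative.

Suppose the linear part of $F$ is nilpotent. A linear change of coordinates makes it arbitrarily small. After a further dilation we may assume that $|F_i|_1\le\frac12$ for all $i$, and that a given remainder $O(\|z\|^r)$, $r>1$, is at most $\frac12\|z\|^r$ on the unit ball. We call such coordinates *normalized*.

**Lemma 4:** *Let $p>1$, $a=a_F(p)$ and $ra\ge p$, and suppose $|F_i|_1\le\frac12$ for all $i$. There is a function $\gamma$ on the closed unit ball such that*
$$\|z\|\le\gamma(z)\le\|z\|^a,\qquad \gamma(F(z)+h)\le\gamma(z)^p\quad\text{whenever }\|h\|\le\tfrac12\|z\|^r.$$

**Proof:** Define
$$\gamma(z)=\sup_\psi\left(\frac{|\psi(z)|}{|\psi|_1}\right)^{a/v(\psi)},$$
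where $\psi$ runs over the nonzero polynomials with $\psi(0)=0$. Taking $\psi=X_i$ gives the lower bound. The upper bound follows from $|\psi(z)|\le|\psi|_1\|z\|^{\operatorname{ord}\psi}$ and $v\le\operatorname{ord}$.

Let $z\ne0$ and $g=\gamma(z)\le1$. Every nonzero polynomial $\chi$ satisfies $|\chi(z)|\le|\chi|_1g^{v(\chi)/a}$; this is trivial if $\chi(0)\ne0$. Also $\|F(z)+h\|\le1$ and $\|h\|\le\frac12g^{p/a}$. Taylor's formula and (9) give
$$|\psi(F(z)+h)|\le g^{pv(\psi)/a}\sum_\beta2^{-|\beta|}\,|\psi_\beta\circ F|_1.$$
The sum equals $|\psi(F+H/2)|_1$. It is at most $|\psi|_1$, because $|F_i+H_i/2|_1\le1$. This proves the last assertion. ∎

**Theorem 3:** *Let $\Phi$ have the expansion (4), and let $p>1$ with $p^d\le r$. The following are equivalent.*

*(a) $F$ satisfies the order conditions (11).*

*(b) There are a norm whose closed unit ball $\Phi$ maps into itself, and a function $\gamma$ on that ball, such that*
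$$\|z\|\le\gamma(z)\le\|z\|^{p^{1-d}},\qquad\gamma(\Phi(z))\le\gamma(z)^p.$$

*(c) $\Phi$ has uniform order at least $p$.*

*When they hold, all $z$ in this ball satisfy*
$$\|\Phi^n(z)\|\le\|z\|^{p^{n-d+1}}\qquad(n\ge0).\tag{13}$$
*Moreover, whenever $\rho(F)^d<r$, there are starting points $\zeta_k\to0$ such that*
$$\lim_{k\to\infty}\frac{\ln\|\Phi^n(\zeta_k)\|}{\ln\|\zeta_k\|}=\rho(F)^n\quad\text{for every }n.\tag{14}$$

**Proof:** If (a) holds, then $\rho\ge p$ and $ra_F(p)\ge p$ by Theorems 1 and 2. Lemma 4 in normalized coordinates gives (b). Iterating (b) gives (13), and hence (c).

If (a) fails, then $\rho<p$ and $\rho^d<r$, so (14) excludes (c). It remains to prove (14).

Choose $a$ with $\rho/r<a<\rho^{1-d}$, and take $u$ and $i$ from Lemma 3. The operator $S$ is now formed with the parameter $\rho$.

*Step 1: choice of the starting points.* By a curve we mean a finite sum $z(t)=\sum_j\xi_jt^{s_j}$, with $\xi_j\in K^d$ and real $s_j>0$. Let $o_z(\psi)$ be the least exponent in $\psi(z(t))$. Call a valuation $w$ *realizable* if, on any finite set of nonzero polynomials, it can be approximated arbitrarily well by some $o_z$.

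The valuation $\operatorname{ord}$ is realized by $z(t)=t\xi$ with generic $\xi$. Realizability is preserved by positive multiples and by limits. It is also preserved by $S$. To see this, given finitely many $\psi$, choose $z(t)$ for the nonzero polynomials $\psi_\beta\circ F$, and put
$$\tilde z(t)=F(z(t^{1/\rho}))+t\xi.$$
In $\psi(\tilde z(t))$, the lowest possible exponent is $\min_\beta\{\rho^{-1}o_z(\psi_\beta\circ F)+|\beta|\}$, and its coefficient is a nonzero polynomial in $\xi$. A generic $\xi$ therefore works for all the given $\psi$. By Lemma 3, $u$ is realizable.

Let $\mathcal P$ be the smallest set of polynomials containing $X_1,\dots,X_d$ and, with each $\psi$, all nonzero $\psi_\beta\circ F$. This set is countable and contains every $y_j=X_i\circ F^j$. Approximate $u$ within $1/k$ on the first $k$ members of $\mathcal P$, and evaluate the resulting curve at a sufficiently small $t_k<1/k$. This gives points $\zeta_k$ with
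$$|\psi(\zeta_k)|=t_k^{\,u(\psi)+o(1)}\quad(k\to\infty)\qquad\text{for each }\psi\in\mathcal P.$$

*Step 2: propagation.* Put $z_{k,n}=\Phi^n(\zeta_k)$. We prove by induction on $n$ that
$$|\psi(z_{k,n})|\le t_k^{\,\rho^nu(\psi)+o(1)}\ \ (\psi\in\mathcal P),\qquad |y_j(z_{k,n})|=t_k^{\,a\rho^{n+j}+o(1)}\ \ (j\ge0).\tag{15}$$
The case $n=0$ is Step 1. Assume (15) for $n$. By (4), the vector $h=z_{k,n+1}-F(z_{k,n})$ satisfies $\|h\|\le t_k^{\,ra\rho^n+o(1)}$. By (9), for $\beta\ne0$,
$$|(\psi_\beta\circ F)(z_{k,n})\,h^\beta|\le t_k^{\,\rho^{n+1}u(\psi)+\rho^n|\beta|(ra-\rho)+o(1)}.$$
Since $ra>\rho$, Taylor's formula gives, for some $\kappa>0$,
$$\psi(z_{k,n+1})=(\psi\circ F)(z_{k,n})+O\big(t_k^{\,\rho^{n+1}u(\psi)+\kappa}\big).$$
The first part of (15) for $n+1$ follows from $u(\psi\circ F)\ge\rho u(\psi)$. For $\psi=y_j$ we have $\psi\circ F=y_{j+1}$, and this term dominates the remainder. That proves the second part.

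Applying (15) to the coordinates gives $\|z_{k,n}\|=t_k^{\,a\rho^n+o(1)}$, which implies (14). ∎

When $\rho>1$, (14) shows that the computational order of convergence, formed from any three fixed consecutive error norms, tends to $\rho$ along the starting points $\zeta_k$.

The next theorem determines how much error each step can tolerate, as Dembo, Eisenstat and Steihaug [4] did for Newton's method.

**Theorem 4:** *Let $F$ be a real or complex polynomial map with $F(0)=0$ and nilpotent linear part, and let $p,r>1$. Every sequence $z_n\to0$ satisfying*
$$z_{n+1}=F(z_n)+O(\|z_n\|^r)\tag{16}$$
*has R-order at least $p$ if and only if $r\,a_F(p)\ge p$. For $r\ge p^d$ this is equivalent to (11).*

**Proof:** Sufficiency follows from Lemma 4 in normalized coordinates. The last statement follows from Theorems 1 and 2.

Suppose that $ra_F(p)<p$, and normalize so that $|F_i|_1\le\frac12$. Some component $P$ of some $Z_n$ contains a monomial $H_0^{\beta_0}\cdots H_n^{\beta_n}$ of weight below $p/r$. By continuity there is $s\in(1,p)$ with
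$$\theta=\sum_j|\beta_j|s^{j-n}<s/r.$$
For small $\tau>0$ put $\tau_l=\tau^{s^l}$, and define
$$z_{-1}=0,\qquad z_l=F(z_{l-1})+\tau_l\xi_l,\qquad\|\xi_l\|\le1.$$
For every choice of the $\xi_l$ we have $\|z_l\|\le2\tau$ and $z_l\to0$. One component of $z_{l+n}$ is
$$P_l=P\big(F(z_{l-1})+\tau_l\xi_l,\ \tau_{l+1}\xi_{l+1},\dots,\tau_{l+n}\xi_{l+n}\big).$$
Regard it as a polynomial in $\xi_l,\dots,\xi_{l+n}$. The coefficient of $\xi_l^{\beta_0}\cdots\xi_{l+n}^{\beta_n}$ is $Q(F(z_{l-1}))\tau_{l+n}^\theta$, where $Q$ is a fixed polynomial with $Q(0)\ne0$. For small $\tau$ we therefore have $|P_l|_1\ge c_1\tau_{l+n}^\theta$, with $c_1>0$ independent of $l$.

Consider at most $n+1$ polynomials of degree at most $\deg P$, in a $d$-tuple $\xi$ and at most $nd$ further variables. There is a value of $\xi$ in the unit ball whose substitution multiplies the norm of each by at least a fixed $c_0>0$. Indeed, for polynomials of norm one, the maximum over $\xi$ of the least resulting norm is positive and depends continuously on the polynomials. Compactness then supplies $c_0$.

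Choose $\xi_0,\xi_1,\dots$ successively in this way. At stage $l$, use the polynomials $P_j$ with $\max\{0,l-n\}\le j\le l$, in which the earlier choices have already been substituted. Each $P_j$ undergoes $n+1$ substitutions, so
$$\|z_l\|\ge c_0^{\,n+1}c_1\tau_l^\theta\qquad(l\ge n).$$
Hence $\tau_{l+1}=\tau_l^s\le\tau_l^{r\theta}=O(\|z_l\|^r)$, and the sequence satisfies (16). The same lower bound gives $\limsup(-\ln\|z_l\|)^{1/l}\le s<p$. ∎

**Remark 2:** The exponents in these theorems are best possible for every $d$. Consider one-point methods with memory, that is,
$$F=(X_2,\dots,X_d,\varphi).\tag{17}$$

- The first component of $Z_{d-1}$ contains the last variable of $H_0$ as a term. So $a_F(p)=p^{1-d}$ for all $p\le\rho$. By Theorem 4, no exponent $r<p^d$ in (16) guarantees R-order $p$ for a superlinear method of this form.
- For $\varphi=X_d^s$ with an integer $s\ge2$, we have $\rho=s$ and $m_n=s^{n-d+1}$ for $n\ge d-1$.
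- For $\varphi=0$, all order conditions hold. Yet $\Phi(z)=(z_2,\dots,z_d,|z_1|^r)$ satisfies (4) and has no uniform order above $r^{1/d}$. So the hypothesis $r\ge p^d$ cannot be weakened.
- For $\varphi=X_1^r$ with an integer $r$, we have $\rho=r^{1/d}$. So every degree below $p^d$ is needed in (11).

## 4 The established criteria

For $d=1$ we have $N=1$, and (11) is Schröder's criterion.

For methods with memory, the established technique bounds each new error by a monomial in earlier errors and solves a linear recurrence for the exponents [8, 9, 13]. This gives a lower bound for the order. For maps of the form (17), the bound is exact and the order conditions become linear. We include the short proof, although the rule itself is classical.

**Proposition 1:** *For $F$ as in (17) and $p>1$, we have $\rho\ge p$ if and only if $\varphi$ contains no monomial $X^\beta$ with $\sum_j\beta_jp^{j-1}<p^d$.*

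**Proof:** Assume $\varphi\ne0$. Let $p_0\ge1$ be the least of the positive roots of the equations $t^d=\sum_j\beta_jt^{j-1}$, taken over the monomials of $\varphi$. We must show that $\rho=p_0$.

Give $X_j$ the weight $p_0^{j-1}$. The part $\varphi_0$ of $\varphi$ of least weight has weight $p_0^d$. Put $F_0=(X_2,\dots,X_d,\varphi_0)$. The $j$th component of $F^n$ has weight at least $p_0^{n+j-1}$, and its part of that weight is the $j$th component of $F_0^n$.

Let $X_l$ be the first variable occurring in $\varphi_0$. Then $X_{l+1},\dots,X_d,\varphi_0$ are algebraically independent. Substitution of $F_0$ is therefore injective on $K[X_l,\dots,X_d]$, and the last component of $F_0^n$ is nonzero. Comparing weights with degrees gives $p_0^{n-d+1}\le m_n\le p_0^{n+d-1}$. ∎

Section 5 shows that matching exponents can fail when several quantities are updated together. Theorems 1–4 require no assumption excluding cancellation.

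Favre and Jonsson [5, Theorem A] proved that, for a dominant holomorphic germ of $(\mathbb C^2,0)$, the number $\rho$ is a quadratic integer and $\delta\rho^n\le m_n\le\rho^n$ for some $\delta>0$. For $\rho>1$, their Theorem B gives a plurisubharmonic counterpart of $\ln\gamma$, and the exact rate outside a pluripolar set. Gignac and Ruggiero [6] obtained eventual linear recurrences for $m_n$ in dimension two, and [15] extends Theorem A to two-dimensional regular local rings. Theorem 1 holds in every dimension and replaces $\delta$ by the optimal universal factor $\rho^{1-d}$. This independence of the map is what makes the finite system (11) possible.

The use of invariant valuations comes from [5]. The other borrowed ingredients are as follows. The operator (6) combines substitution with the Gauss valuation of a polydisc, familiar from Berkovich's theory [2]. The bound on the transcendence degree in Lemma 2 is a form of Abhyankar's inequality [1]. The function $\gamma$ is modelled on Siciak's extremal function [11].

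## 5 Numerical results

Take $d=2$ and $p=1+\sqrt3$, so that $p^2=4+2\sqrt3\approx7.46$. By Theorem 3 and Proposition 1, a secant-type method with an expansion of exponent $r\ge p^2$ has uniform order at least $1+\sqrt3$ exactly when the following fourteen terms are absent from its error equation:
$$e_{n-1}^i\ \ (1\le i\le7),\qquad e_{n-1}^ie_n\ \ (0\le i\le4),\qquad e_{n-1}^ie_n^2\ \ (0\le i\le1).$$
This specifies what the omitted terms in the second equation of (2) must satisfy.

For an example with cancellation, let
$$F=\big(W^2,\ (1+X_1)W^3\big),\qquad W=X_2^2-X_1^3.\tag{18}$$
Matching exponents sends the pair of orders $(s_1,s_2)$ to $\min\{3s_1,2s_2\}\cdot(2,3)$, and so predicts order $6$. However, $W\circ F=X_1(2+X_1)W^6$. It follows that $m_0=1$, $m_1=4$ and $m_{n+2}=6m_{n+1}+2m_n$. The true order is $3+\sqrt{11}$.

Table 1 lists the model error maps for (1) and (2), together with (18). The values $m_{10}$ come from exact integer recurrences, and the enclosures (12) are rounded outwards.

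**Table 1.** Orders of vanishing and guaranteed enclosures.

| $F$ | $m_{10}$ | Enclosure (12) | $\rho$ |
|---|---|---|---|
| $(X_2,X_1X_2)$ | 89 | $[1.56,\,1.65]$ | $(1+\sqrt5)/2$ |
| $(X_2,X_1X_2^2)$ | 3363 | $[2.25,\,2.47]$ | $1+\sqrt2$ |
| $(X_2,X_1^2X_2^2)$ | 11584 | $[2.54,\,2.83]$ | $1+\sqrt3$ |
| (18) | 65806496 | $[6.05,\,7.40]$ | $3+\sqrt{11}$ |

## 6 Conclusion

For a stationary method that stores $d$ numbers and has an expansion with exponent $r\ge p^d$, uniform order at least $p>1$ is equivalent to the finite system (11). The system yields the estimate (13), and the exponents in both the hypothesis and the estimate are best possible.

Necessity has been proved for uniform order and for the R-order of inexact runs. We have not proved that a single exact run of a finitely smooth map attains R-order $\rho$, or that the computational order converges along such a run. Formulas with denominators that vanish at the solution, such as those in [3, 14], are covered only when their error maps satisfy (4).
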